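# Limits of Coupling Circuits for Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The Circuit Wasserstein distance bounds the Wasserstein distance between two compatible probabilistic circuits (PCs) using a coupling that is itself a circuit. Its authors proposed tightening the bound with more expressive coupling circuits. We show unconditionally that, in the worst case, no PC of moderate size does much better than the independent coupling.

First, we construct deterministic, compatible PCs of polynomial size on $n$ bits whose 1-Wasserstein distance is $O(\log^4 n)$. Every smooth, decomposable coupling with nonnegative parameters and size $S\le 2^{n/\mathrm{polylog}\,n}$ has cost at least $n/(\sqrt{\log S}\,\mathrm{polylog}\,n)$. This remains true if the total variation errors of its two marginals add up to any fixed constant below one.

Second, with exact marginals and non-deterministic input circuits, the gap becomes exponential in a power of $n$. For each fixed $\varepsilon\in(0,1)$ we give two hidden Markov models at distance $2^{-n^{\Omega(\varepsilon)}}$ for which every coupling PC of size at most $2^{n^{\Omega(\varepsilon)}}$ has cost at least $n^{1-\varepsilon}$. This second bound also holds for structured circuits with negative or complex parameters.

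## 1 Introduction

A solution to an optimal transport problem consists of a distance and a coupling that says where the mass goes. In high dimensions the coupling is too large to write down, so it is common to search within a compact family, such as Gaussian mixtures (Delon and Desolneux, 2020) or low-rank matrices (Scetbon et al., 2021).

Probabilistic circuits (Choi et al., 2020) are a far more expressive family in which costs and conditionals can still be computed exactly. Ciotinga and Choi (2025) used them to define the Circuit Wasserstein distance $\mathsf{CW}_p$, an upper bound on the Wasserstein distance $\mathsf W_p$ between compatible PCs. Their couplings have a prescribed structure and match marginals at every node. As a future direction, they suggested seeking tighter bounds from richer coupling circuits, for example by matching marginals only at the root.

This relaxation does repair the obvious bad cases. Write a uniform bit once as a mixture of two fair coins and once as a mixture of two indicators, and take $n$ independent copies of each. Then $\mathsf{CW}_1=n/2$, although a circuit of linear size couples the two distributions at no cost. Do small compatible PCs always have *some* small, nearly optimal coupling circuit?

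We show that they do not, for couplings with (i) approximate and (ii) exact marginals. For (i), we give deterministic PCs at polylogarithmic distance for which every PC of size $2^{n^{o(1)}}$ has cost $n^{1-o(1)}$, even with any fixed total marginal error below one (Section 3). No coupling on $n$ bits costs more than $n$. For (ii), we give non-deterministic PCs at distance $2^{-n^{\Omega(\varepsilon)}}$ for which circuits of size up to $2^{n^{\Omega(\varepsilon)}}$ have cost at least $n^{1-\varepsilon}$. This includes structured circuits with negative parameters (Section 4).

In both results the coupling circuit may decompose its variables however it likes. To our knowledge, no earlier lower bound applies to arbitrary PC couplings of compatible PCs. Appendix A contains the full proofs.

## 2 Preliminaries

We write $\log$ for the base-2 logarithm, $d_H$ for Hamming distance, $\mathrm{TV}$ for total variation distance, and $U$ for a uniform distribution. Variables are Boolean unless stated otherwise, and we identify $\{0,1\}$ with $\{\pm1\}$ or $\mathbb F_2$ when convenient.

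**Couplings and Their Cost.** For a distribution $C(\mathbf X,\mathbf Y)$ on $\{0,1\}^n\times\{0,1\}^n$, let $\mathrm{cost}(C)=\mathbb E_C[d_H(\mathbf X,\mathbf Y)]$.

**Definition 1** (Approximate coupling). $C$ is an *$\eta$-coupling* of $P$ and $Q$ if its marginals satisfy $\mathrm{TV}(C_{\mathbf X},P)+\mathrm{TV}(C_{\mathbf Y},Q)\le\eta$. It is *exact* if $\eta=0$.

The distance $\mathsf W_1(P,Q)$ is the least cost of an exact coupling, and $\mathrm{TV}\le \mathsf W_1\le n\,\mathrm{TV}$. On $\{0,1\}^n$ we have $\|\mathbf x-\mathbf y\|_p^p=d_H(\mathbf x,\mathbf y)$. Our results therefore apply unchanged to $\mathsf W_p^p$ for every finite $p\ge1$.

**Probabilistic Circuits.** A *circuit* is a rooted directed acyclic graph of weighted sum nodes, product nodes and input nodes. An input node is a function of at most two variables, and the *scope* of a node is the set of variables below it. The size $|C|$ counts nodes and edges. All our circuits are *smooth* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes).

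**Definition 2.** A *PC* is a circuit with nonnegative weights and input functions that computes a distribution. A *signed circuit* may have arbitrary complex weights and input functions.

A PC is *deterministic* if at most one child of each sum is nonzero on any assignment. Two PCs are *compatible* if their product nodes of equal scope split that scope in the same way.

A circuit is *structured* if it follows a binary tree, called a vtree, whose leaves hold disjoint sets of at most two variables. This means that each node is assigned to a vtree node with the same scope. The root goes to the root and input nodes go to leaves. A sum and its children go to the same vtree node, and the two children of a product go to the two children of its vtree node. Tensor trains and squared structured circuits (Loconte et al., 2024) can be written as structured signed circuits with polynomial overhead.

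Variables can be summed out at the input nodes. This does not increase size, and it preserves nonnegativity and structure. Apart from this, we use only the following property of coupling circuits. It iterates a standard decomposition (Martens and Medabalimi, 2014; Bova et al., 2016) and is proved in Appendix A.1.

**Lemma 1.** *Let $C$ be a signed circuit of size at most $S$ on $v$ variables, let $t\ge2$, and let $M=\lceil 2v/t\rceil$. Then $C$ is a sum of at most $S^M$ terms. Each term is a product over a partition of the variables into at most $M$ parts of size at most $t$. If $C$ is a PC, all factors are nonnegative. If $C$ is structured, all terms can be taken to use the same partition.*

## 3 Couplings with Approximate Marginals

Our first result trades size against cost for a single pair of circuits.

**Theorem 1.** *For all large $n$ there are deterministic, compatible PCs $P,Q$ on $\{0,1\}^n$, of size $O(n^3)$, with $\mathsf W_1(P,Q)=O(\log^4 n)$ and the following property. For every fixed $\eta<1$ and $n\ge n_0(\eta)$, every PC $C$ that is an $\eta$-coupling of $P$ and $Q$ and has $\log|C|\le n/\log^{64}n$ satisfies*
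$$\mathrm{cost}(C)\ \ge\ \frac{n}{\log^{39}n\,\sqrt{\log |C|}}.$$

We have not optimized the logarithmic factors. The condition $\eta<1$ is necessary, since drawing $\mathbf X\sim P$ and setting $\mathbf Y=\mathbf X$ gives a 1-coupling of cost zero. The range of $\log|C|$ is optimal up to logarithmic factors, since every coupling has a PC of size $2^{O(n)}$. For small circuits, the ratio between cost and distance is also nearly the largest possible.

**Proposition 1.** *For every $\eta>0$, any two PCs $P,Q$ on $\{0,1\}^n$ have an $\eta$-coupling that is a PC of size $O(|P|+|Q|)$ and has cost at most $(n/\eta)\,\mathsf W_1(P,Q)$.*

Indeed, if $\mathrm{TV}(P,Q)\le\eta$, take $\mathbf Y=\mathbf X\sim P$. Otherwise $\mathsf W_1(P,Q)>\eta$, and the independent coupling suffices. So for fixed $\eta\in(0,1)$, this trivial rule achieves ratio $O(n)$, while no rule that outputs a PC of size $2^{n^{o(1)}}$ beats $n^{1-o(1)}$ in the worst case.

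### 3.1 Marked Peaks: A Pair of Nearby Circuits

Let $\Lambda=\lceil\log n\rceil$, and let $m$ be a power of two with $\Lambda^{53}\le m\le n$. Set
$$k=\Lambda^5,\quad T=\Lambda^3,\quad B=kT,\quad \sigma=\Lambda^{-3},\quad \tau=\sqrt m/\Lambda^3,\quad \theta=\sqrt{2m\ln(m/\sigma)}.$$
Let $h_1,\dots,h_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix.

Consider a string $\xi=(\xi_1,\dots,\xi_B)$ with blocks $\xi_j\in\{\pm1\}^m$, arranged in $T$ groups of $k$ blocks. The *score* of a pair $(j,i)\in[B]\times[m]$ is $\langle h_i,\xi_j\rangle$. The pair is a *peak* if its score is at least $\theta$, and a *near-peak* if its score is at least $\theta-2\tau$. Let $\lambda$ be the expected number of peaks in a uniform block.

**Definition 3** (Marked strings). A *marked string* is a pair $(\xi,a)$, where $a$ is a set of peaks of $\xi$ with at most one in each block. We encode $a$ by its $Bm$ indicator bits. The distribution $P_m$ is uniform on marked strings with an even number of marks in every group. The distribution $Q_m$ is uniform on those with an odd number in every group.

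There is a simple way to transport $P_m$ to $Q_m$. In each group, find the first block with exactly one peak and toggle the mark on that peak.

**Proposition 2.** *There is an exact coupling of $P_m$ and $Q_m$ under which, with probability $1-n^{-\omega(1)}$, the strings $\xi$ are equal and the marks differ in exactly $T$ bits.*

See Appendix A.2 for the proof. Throughout this section and its proofs, asymptotic bounds are as $n\to\infty$, uniformly in $m$ and in the circuits and distributions involved.

### 3.2 Why Small Circuits Must Move the String

A coupling that barely moves $\xi$ must name peaks of $\xi$ in two different ways, so together the two sets of marks name many extra peaks. We show that a small PC can name a peak only by adding it to those that occur by chance. The following two lemmas make the excess detectable.

**Lemma 2.** *Under either $P_m$ or $Q_m$, with probability $1-o(1)$ the string $\xi$ has at most $|a|+B\lambda+T/5$ near-peaks.*

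**Lemma 3.** *Let $\rho$ be a distribution of $\xi$ that is a product over at most $8\Lambda^9$ parts of size at most $m/\Lambda$, and suppose $\mathrm{KL}(\rho\|U)\le m/\Lambda^{34}$. Fix a set $A$ of at most $2B$ pairs. With probability $1-o(1)$ under $\rho$, at least $B\lambda-T/5$ pairs outside $A$ have score at least $\theta-\tau$.*

Lemma 3 says that a high-entropy product distribution cannot suppress peaks, whatever its partition. The reason is that no single part can tell which scores will be large. Applying it to the terms of Lemma 1 gives a lower bound at one scale.

**Proposition 3.** *Let a PC $C$ be an $\eta$-coupling of $P_m(\xi,a)$ and $Q_m(\xi',a')$, with $\log|C|\le m/\Lambda^{53}$. Then $\Pr_C[d_H(\xi,\xi')>\tau/2]\ge1-\eta-o(1)$.*

To obtain Theorem 1, we repeat each bit of $\xi$ many times, write the marks only once, and concatenate all scales $m$. The proofs are in Appendices A.3–A.6.

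**Gaussian Inputs.** The gap carries over to continuous circuits. Replace each indicator of a bit $b$ in $P$ and $Q$ by $\mathcal N(b,n^{-2})$. Using the same noise on both sides shows that the new circuits have $\mathsf W_2^2=O(\log^4n)$. Now take any PC that couples them exactly, with arbitrary univariate or bivariate input distributions. Rounding its inputs to $\{0,1\}$ gives an $o(1)$-coupling of $P$ and $Q$ of the same size. Rounding moves each of $\mathbf X,\mathbf Y$ by at most $n^{-1/2}$ in root mean square. Hence $\mathbb E\|\mathbf X-\mathbf Y\|_2^2$ obeys the bound of Theorem 1 up to a factor $1-o(1)$.

### 3.3 Relation to Other Lower Bounds

Known lower bounds for approximation by decomposable circuits concern one specified function or distribution (Martens and Medabalimi, 2014; de Colnet and Mengel, 2020; Leland and Choi, 2025). Here both marginals are easy, in the same variable order, and we must exclude every cheap joint distribution. Low-rank transport restricts the cut between $\mathbf X$ and $\mathbf Y$, which a circuit need not use. Mai et al. (2026) prove communication lower bounds for certifying a transport cost, and observe that these do not bound samplers.

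The closest technique is the rectangle bound for set disjointness under product distributions (Babai et al., 1986), along with lower bounds for sampling disjoint sets (Ambainis et al., 2003; Göös and Watson, 2020). Lemma 3 is an analogue in which peaks play the role of intersections. Using parity to bring two distributions close is the idea behind the XOR lemma of Sahai and Vadhan (2003).

## 4 Couplings with Exact Marginals

The Circuit Wasserstein distance and its proposed relaxation both require exact marginals. In that setting Proposition 1 has no analogue with a polynomial factor.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $\delta=\varepsilon/15$. For all large $n$ there are compatible PCs $P,Q$ on $\{0,1\}^n$, both inhomogeneous hidden Markov models of circuit size $O(n^{1+2\varepsilon})$, with*
$$\mathsf W_1(P,Q)\le 2^{-n^\delta}$$
*and the following property. If an exact coupling $C$ of $P$ and $Q$ is computed by a PC, or by a structured signed circuit, of size at most $2^{n^\delta}$, then*
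$$\Pr_C[\mathbf X=\mathbf Y]=o(1)\qquad\text{and}\qquad \mathrm{cost}(C)\ge n^{1-\varepsilon}.$$

### 4.1 Hiding the Marks

We now use a single group of blocks, sum out the marks, and define peaks algebraically. The parameters are new: $k$ is a large power of two, $r=2k^{12}$, $b=\log r$ and $m=200rb$.

Fix a linear map $H=(H_1,\dots,H_r):\mathbb F_2^m\to(\mathbb F_2^b)^r$ such that $H^\top c$ has weight at least $0.45m$ for every $c\ne0$. Such a map exists, because by Hoeffding's inequality a random one fails with probability at most $2^{rb}e^{-m/200}<1$. Codes are a standard way to obtain hardness under every balanced partition (Ďuriš et al., 2004).

Call $i$ a *peak* of a block $x\in\mathbb F_2^m$ if $H_ix=0$, and let $N(x)$ count the peaks. Since $H$ is onto, $N$ is $\mathrm{Binomial}(r,1/r)$ under $U$. Define $P_0$ and $Q_0$ on strings $\mathbf x=(x_1,\dots,x_k)$ by their respective densities $f_+$ and $f_-$ relative to $U$:
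$$f_\pm(\mathbf x)=2^{-k}\Big(\prod_{j}(1+N(x_j))\pm\prod_j(1-N(x_j))\Big).\tag{1}$$
These are proportional to the numbers of even and odd markings of $\mathbf x$, and they lie in $[0,r^k]$. Since $\mathbb EN=1$, both have mean one, and $\mathbb E|1-N|=2\Pr[N=0]$. Hence
$$\mathrm{TV}(P_0,Q_0)=2^{-k}(\mathbb E|1-N|)^k=\Pr[N=0]^k\le e^{-k}.\tag{2}$$

The diagonal of an exact coupling lies below both marginals. We show that the diagonal of a small circuit has small Fourier norm on the code, and that any such function below both $f_+$ and $f_-$ has little mass. For $\mathbf c=(c_1,\dots,c_k)\in(\mathbb F_2^{rb})^k$, put
$$\chi_{\mathbf c}(\mathbf x)=(-1)^{\sum_j\langle c_j,Hx_j\rangle},\qquad \|R\|_H=\sum_{\mathbf c}\big|\mathbb E_U[R\chi_{\mathbf c}]\big|.$$

**Lemma 4.** *Let an exact coupling $C$ of $P_0,Q_0$ be computed by a PC, or by a structured signed circuit, of size at most $2^k$. Then some function $R$ satisfies $0\le R\le\min(f_+,f_-)$, $\|R\|_H\le2^{3k^3}$ and $\Pr_C[\mathbf X=\mathbf Y]\le\mathbb E_UR+o(1)$ as $k\to\infty$.*

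**Lemma 5.** *If $0\le R\le\min(f_+,f_-)$ and $\|R\|_H\le2^{3k^3}$, then $\mathbb E_UR=O(1/k)$.*

For Lemma 5, we average $R$ over strings with a prescribed expected number of peaks in each block. The average is nearly a low-degree polynomial in these numbers, as in the method of Razborov (2003). When every block has either no peaks or many, one of $f_\pm$ is much smaller than the other. Interpolation transfers this bound to the uniform distribution. Our interpolation nodes adapt the quadratically spaced nodes of Špalek (2008). The proofs are in Appendices A.7–A.9.

### 4.2 Relation to Total Variation Distance

Tractable couplings that disagree with probability $\mathrm{poly}(n)\cdot\mathrm{TV}(P,Q)$ underlie approximation schemes for total variation distance. They are known for product distributions (Feng et al., 2023) and for mixtures of a constant number of products (Feng et al., 2026). Theorem 2 shows that for hidden Markov models such couplings need not have small PCs or tensor trains.

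The distance itself can nevertheless be approximated in randomized polynomial time for PCs with a common vtree (Bhattacharyya et al., 2026). This determines $\mathsf W_1$ within a factor $O(n)$, whereas the best small exact coupling circuit can overestimate it by a factor $2^{n^\delta}$.

## 5 Conclusion

We showed that richer coupling circuits cannot give a good worst-case bound on the Wasserstein distance between compatible PCs. With fixed marginal error in $(0,1)$, PCs of size $2^{n^{o(1)}}$ lose a factor $n^{1-o(1)}$, even for deterministic inputs, and a trivial rule matches this. With exact marginals and non-deterministic inputs the loss is $2^{n^{\Omega(1)}}$, and negative parameters in structured circuits do not remove it.

These results are asymptotic and say nothing about circuits learned in practice. We leave open whether the dependence on $\sqrt{\log|C|}$ in Theorem 1 is optimal, and whether signed circuits can avoid its conclusion when marginals are approximate.

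## A Proofs

Besides Hoeffding's inequality, we use two classical results.

- **Local limit theorem** (Feller, 1968, Ch. VII). For even $m$, a sum of $m$ independent uniform signs equals $v$ with probability $(1+o(1))\sqrt{2/(\pi m)}\,e^{-v^2/(2m)}$, uniformly over even $v$ with $|v|\le m^{0.6}$.
- **Marton's inequality** (Marton, 1986). Any distribution $\mu$ on $\{\pm1\}^d$ can be coupled with $U$ so that the expected Hamming distance is at most $\sqrt{d\,\mathrm{KL}(\mu\|U)/2}$. We measure KL divergence in nats.

### A.1 Proof of the Decomposition into Products (Lemma 1)

Make all products binary, which leaves at most $S$ nodes. We allow constant input nodes with empty scope. If $v\le t$, there is nothing to prove. Otherwise, walk down from the root, taking the child with larger scope at each product. The walk reaches a node $g$ whose scope has size in $(t/2,t]$.

Define two circuits.

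- Obtain $C^g$ by replacing $g$ with the constant 1 and, at each sum above $g$, keeping only the children from which $g$ is reachable. It is a smooth, decomposable circuit on the variables outside the scope of $g$.
- Obtain $C^-$ by deleting $g$ and then repeatedly deleting products with a deleted child and sums with no remaining child. It is zero, or it has the same scope as $C$ and fewer nodes.

By decomposability, $g$ is reachable from at most one child of any product. Induction over the nodes above $g$ therefore gives $C=p_gC^g+C^-$, where $p_g$ is the function computed at $g$. Repeating with $C^-$ expresses $C$ as a sum of at most $S$ products $p_gC^g$.

Now recurse on each $C^g$. Every round removes more than $t/2$ variables, so there are fewer than $2v/t$ rounds. This gives at most $M$ parts per term and at most $S^M$ terms. No step introduces a negative number.

If $C$ is structured, choose in each round one vtree node with scope size in $(t/2,t]$, and take every $g$ among the nodes assigned to it. A walk from the root always reaches such a node. All the circuits $C^g$ then follow the same vtree, in which the chosen subtree is replaced by an empty leaf. Hence all terms have the same partition. ∎

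### A.2 Proof that a Cheap Coupling Exists (Proposition 2)

Let $N$ and $\widetilde N$ count the peaks and near-peaks of one uniform block. For large $n$ we have $e^{-\theta^2/(2m)}=\sigma/m$, $\theta^2\le2\Lambda m$ and $\theta\tau/m=o(1)$.

A sum of $s\in\{1,2\}$ distinct Hadamard rows has squared norm $sm$. By Hoeffding's inequality, $s$ given indices are all near-peaks with probability at most
$$e^{-s(\theta-2\tau)^2/(2m)}\le2(\sigma/m)^s.\tag{3}$$
By the local limit theorem, a score takes each even value within $\sqrt{m/\Lambda}$ of $\theta$ with probability $\Theta(\sigma m^{-3/2})$. Sum this over $[\theta,\theta+\sqrt{m/\Lambda}]$ and over $[\theta-2\tau,\theta)$. Together with (3), this gives
$$\lambda=\Omega(\Lambda^{-3.5}),\quad \mathbb E\widetilde N\le\lambda+O(\Lambda^{-6}),\quad \mathbb E\widetilde N\le2\sigma,\quad \mathbb E[\widetilde N(\widetilde N-1)]\le2\sigma^2.\tag{4}$$

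Consider a uniformly random marked group with no parity condition. Its $k$ blocks are independent. Each block is marked with probability $\lambda/(1+\lambda)$, and has exactly one peak with probability
$$\frac{2\Pr_U[N=1]}{1+\lambda}\ \ge\ \mathbb E[N-N(N-1)]\ \ge\ \lambda-2\sigma^2\ \ge\ \lambda/2.$$
So the probability $\beta$ that no block has exactly one peak is at most $e^{-k\lambda/2}=e^{-\Omega(\Lambda^{1.5})}$.

On all other marked groups, toggling the mark in the first block with exactly one peak is an involution that reverses parity. Each parity thus has probability at least $(1-\beta)/2\ge1/3$. Conditioned on either parity, the involution is defined with probability at least $1-3\beta$. It is a bijection between the even and odd marked groups on which it is defined. Hence some coupling of the two conditional laws follows it with probability at least $1-3\beta$. Apply this independently to the $T$ groups. ∎

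We record two consequences, valid under both $P_m$ and $Q_m$. Since each parity has probability at least $1/3$, we have $\mathbb E|a|\le3B\lambda$. Also, given $a$, the blocks are independent: an unmarked block is uniform, and a marked block is uniform conditioned on an event of probability $\lambda/m$. Thus the density of $\xi$ relative to $U$ is at most
$$(m/\lambda)^B\le2^{2B\Lambda}.\tag{5}$$

### A.3 Proof of the Upper Bound on Near-Peaks (Lemma 2)

Given $a$, the unmarked blocks contribute a sum of at most $B$ independent copies of $\widetilde N$. By (4), this sum has mean at most $B\lambda+O(\Lambda^2)$ and variance $O(B\sigma)=O(\Lambda^5)=o(T^2)$. By Chebyshev's inequality, it is at most $B\lambda+T/10$ with probability $1-o(1)$.

By (3), a marked block has in expectation at most $m\cdot2(\sigma/m)^2/(\lambda/m)=2\sigma^2/\lambda$ near-peaks besides its mark. The expected total over marked blocks is at most $6B\sigma^2=o(T)$. By Markov's inequality, this total is at most $T/10$ with probability $1-o(1)$. ∎

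### A.4 Proof that Products Cannot Suppress Peaks (Lemma 3)

Apply Marton's inequality to each part independently. This couples $\xi\sim\rho$ with a uniform $\xi^*$ so that the restrictions of $(\xi,\xi^*)$ to different parts are independent. Put $z=\xi-\xi^*$. KL divergence adds over the parts, so Cauchy–Schwarz gives
$$\mathbb E\|z\|_2^2=4\,\mathbb E\,d_H(\xi,\xi^*)\le3\sqrt{Bm\,\mathrm{KL}(\rho\|U)}\le3m\Lambda^{-13}.\tag{6}$$
Let $z_{j\ell}\in\mathbb R^m$ be block $j$ of $z$, with the coordinates outside part $\ell$ set to zero.

Let $q_{ji\ell}$ be the conditional probability that $(j,i)$ is a peak of $\xi^*$, given the restriction of $(\xi,\xi^*)$ to part $\ell$. Let $s$ be the contribution of part $\ell$ to the score of $(j,i)$ in $\xi^*$, and put $\alpha=\theta/m$. The other coordinates of $\xi^*$ remain uniform, so the exponential Markov inequality gives
$$q_{ji\ell}\le e^{-\alpha(\theta-s)+\alpha^2m/2}=(\sigma/m)\,e^{\alpha s}.$$
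Since $s$ is a sum of at most $m/\Lambda$ uniform signs, $\mathbb Ee^{2\alpha s}\le e^{2\alpha^2m/\Lambda}\le e^4$. Hence $(\mathbb Eq_{ji\ell}^2)^{1/2}\le8\sigma/m$.

Call $(j,i)$ *lost* if it is a peak of $\xi^*$ but has score below $\theta-\tau$ in $\xi$. This requires $\sum_\ell|\langle h_i,z_{j\ell}\rangle|>\tau$. If $L$ is the number of lost pairs, then
$$\tau\,\mathbb EL\le\sum_{j,\ell,i}\mathbb E\big[q_{ji\ell}\,|\langle h_i,z_{j\ell}\rangle|\big]\le\frac{8\sigma}{m}\sum_{j,\ell,i}\sqrt{\mathbb E\langle h_i,z_{j\ell}\rangle^2}\le8\sigma\sum_{j,\ell}\sqrt{\mathbb E\|z_{j\ell}\|_2^2}.$$
The last step uses Cauchy–Schwarz over $i$ and the identity $\sum_i\langle h_i,u\rangle^2=m\|u\|_2^2$.

There are at most $8\Lambda^{17}$ pairs $(j,\ell)$, and $\tau=\sigma\sqrt m$. Cauchy–Schwarz and (6) now give
$$\mathbb EL\le\frac{8}{\sqrt m}\sqrt{8\Lambda^{17}\cdot3m\Lambda^{-13}}=O(\Lambda^2)=o(T).$$
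The number of peaks of $\xi^*$ has mean $B\lambda$ and variance $O(\Lambda^5)$, and the expected number in $A$ is at most $2B\lambda/m=o(1)$. So with probability $1-o(1)$, the string $\xi^*$ has at least $B\lambda-T/10$ peaks, none of them lies in $A$, and at most $T/10$ are lost. ∎

### A.5 Proof of the Lower Bound at One Scale (Proposition 3)

Let $S=|C|$. Apply Lemma 1 with $v=4Bm$ and $t=m/\Lambda$, so that $M=8\Lambda^9$. Call $(a,a')$ *admissible* if each set has at most one element per block. In each term, fix an admissible value of $(a,a')$ and sum out $\xi'$. On admissible marks, this writes the law of $(\xi,a,a')$ as
$$\sum_{u=1}^{J}w_u\,\rho_u(\xi)\,\mathbf 1[(a,a')=(a_u,a_u')],\qquad J\le S^M(m+1)^{2B}.$$
Here $w_u\ge0$ and $\sum_uw_u\le1$. Each $\rho_u=\bigotimes_\ell\rho_{u\ell}$ is a product distribution over at most $M$ parts of size at most $m/\Lambda$.

**Step 1: Reducing to high-entropy terms.** Set $K=nJM2^{2B\Lambda}$, so that $\log K=O(\Lambda^9\log S)$. Let $G_u$ be the set of strings at which every factor $\rho_{u\ell}$ has density at most $K$ relative to $U$. This is a product set. Call $\xi$ *regular* if it lies in every $G_u$. Irregular strings have uniform measure at most $JM/K$, so by (5) they have probability at most $1/n$ under $P_m$.

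If $\rho_u(G_u)\ge1/n$, then $\rho_u(\cdot\mid G_u)$ is a product distribution of density at most $nK^M$. Its KL divergence from $U$ is $O(\Lambda^{18}\log S)$, which is at most $m/\Lambda^{34}$ for large $n$. So Lemma 3 applies to it.

**Step 2: An unlikely event.** Let $Z$ be the set of pairs with score at least $\theta-\tau$ in $\xi$. Let $\mathcal D$ be the event that the marks are admissible, $\xi$ is regular, and
$$|Z\setminus(a\cup a')|<B\lambda-T/5.$$
A term with $\rho_u(G_u)<1/n$ contributes at most $w_u/n$ to $\Pr_C[\mathcal D]$. Every other term contributes $o(1)\,w_u$, by Lemma 3 with $A=a_u\cup a_u'$. Thus $\Pr_C[\mathcal D]=o(1)$.

**Step 3: Short moves force this event.** By the marginal guarantee, with probability at least $1-\eta-o(1)$ both of the following hold:

- $(\xi,a)$ is in the support of $P_m$, obeys the bound of Lemma 2, and has $\xi$ regular;
- $(\xi',a')$ is in the support of $Q_m$ and obeys the bound of Lemma 2.

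Suppose that in addition $d_H(\xi,\xi')\le\tau/2$. Then corresponding scores differ by at most $\tau$. So $Z$ contains $a\cup a'$, and every element of $Z$ is a near-peak of both strings. Hence
$$|Z|\le\min(|a|,|a'|)+B\lambda+T/5.$$
The sets $a$ and $a'$ differ in each of the $T$ groups, so
$$|a\cup a'|=\tfrac12\big(|a|+|a'|+|a\triangle a'|\big)\ge\min(|a|,|a'|)+T/2.$$
Subtracting gives $|Z\setminus(a\cup a')|\le B\lambda-3T/10$, so $\mathcal D$ occurs. Therefore $d_H(\xi,\xi')>\tau/2$ with probability at least $1-\eta-o(1)$. ∎

### A.6 Proof of the Size–Cost Trade-off (Theorem 1)

**Construction.** For each power of two $m\in[\Lambda^{53},n/\Lambda^{10}]$, draw an independent sample of $P_m$. Write it block by block: first the mark bits, then each bit of $\xi_j$ repeated $d_m=\lfloor n/(2\Lambda Bm)\rfloor\ge1$ times in a row. There are at most $\Lambda$ scales, and each uses $Bm(d_m+1)\le n/\Lambda$ bits. Concatenate the scales and pad with zeros to obtain $P$. Obtain $Q$ in the same way from the $Q_m$. Proposition 2 gives
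$$\mathsf W_1(P,Q)\le\Lambda T+n\cdot n^{-\omega(1)}=O(\log^4n).$$

**Circuits.** Each of $P,Q$ is uniform on the strings accepted by a layered deterministic automaton of width $O(n^2)$. The automaton stores the parity of the current group, the marked index, its partial score, and the last bit read.

Turn each state with an accepting continuation into a sum node over the next bit. Each child is the product of an indicator of that bit and the successor state, with weight proportional to the number of accepting continuations. The resulting PC is deterministic and has size $O(n^3)$. Every product splits $X_i$ from $X_{i+1},\dots,X_n$, so the two PCs are compatible.

**Lower bound.** Choose a power of two $m$ between $\Lambda^{53}\log|C|$ and $2\Lambda^{53}\log|C|$. By the size assumption, it is one of our scales. For each $c\le d_m$, sum out all variables except the marks at this scale and the $c$-th copies of the bits of $\xi$ and $\xi'$. The result is an $\eta$-coupling of $P_m$ and $Q_m$ of size at most $|C|$, so Proposition 3 applies. Different copies occupy disjoint coordinates, and therefore
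$$\mathrm{cost}(C)\ge d_m\,(1-\eta-o(1))\,\frac\tau2=\Omega\!\left(\frac{(1-\eta)\,n}{\Lambda^{12}\sqrt m}\right)=\Omega\!\left(\frac{(1-\eta)\,n}{\Lambda^{38.5}\sqrt{\log|C|}}\right).$$
For large $n$ this exceeds the stated bound. ∎

### A.7 Proof of the Fourier Bound on the Diagonal (Lemma 4)

Apply Lemma 1 with $v=2km$ and $t=m/(18\ln 4k)$. The number of terms is at most some $J=2^{O(k^2\log k)}$.

Given one of the partitions, color each part red or blue at random. By Hoeffding's inequality, a given block of $\mathbf X$ has fewer than $m/3$ variables of some color with probability at most $2e^{-m/(18t)}=1/(2k)$. So there is a *balanced* coloring, in which every block of $\mathbf X$ has at least $m/3$ variables of each color.

It follows that $C$ is a sum of at most $J$ nonnegative functions $F$, each of rank at most $J$ as a matrix between the red and blue variables of some balanced coloring. For a PC, take the individual terms, which have rank at most one. For a structured signed circuit, take the single function $F=C$.

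Fix such an $F$, and call a coordinate $i$ *split* if $X_i$ and $Y_i$ have different colors.

**Case 1: At least $2k^3$ coordinates are split.** Choose a set $I$ of $k^3$ split coordinates on which all the $X_i$ have the same color. Summing out all other variables gives a nonnegative square matrix indexed by $(\mathbf x_I,\mathbf y_I)$, of rank at most $J$. Since $F\le C$ and $f_+\le r^k$, its row sums are at most $r^k2^{-k^3}$, and so are the moduli of its eigenvalues. It has at most $J$ nonzero eigenvalues, and its trace is at least $\sum_{\mathbf x}F(\mathbf x,\mathbf x)$. All the functions $F$ in this case therefore put mass at most $J^2r^k2^{-k^3}=o(1)$ on the diagonal.

**Case 2: Fewer than $2k^3$ coordinates are split.** Let $A=\{i:X_i\text{ is red}\}$ and $R_F(\mathbf x)=2^{km}F(\mathbf x,\mathbf x)\le r^k$. Once the split coordinates are fixed, each rank-one term of $F$ becomes, on the diagonal, a function of $\mathbf x_A$ times a function of $\mathbf x_{A^c}$. So $R_F$ has rank at most $J2^{2k^3}$ across $(A,A^c)$. By the singular value decomposition, it is a sum of at most that many terms
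$$s\,\phi(\mathbf x_A)\,\psi(\mathbf x_{A^c}),\qquad \mathbb E_U\phi^2=\mathbb E_U\psi^2=1,\quad 0\le s\le(\mathbb E_UR_F^2)^{1/2}\le r^k.$$

At most one nonzero word $H^\top c$ vanishes on a given set of at least $m/3$ coordinates. Otherwise two such words and their sum would have total weight at most $2\cdot2m/3<3\cdot0.45m$. Hence the maps that send $\mathbf c$ to the restrictions of $(H^\top c_1,\dots,H^\top c_k)$ to $A$ and to $A^c$ are both at most $2^k$-to-one.

The value $\mathbb E_U[\phi\psi\chi_{\mathbf c}]$ is the product of the Fourier coefficients of $\phi$ and $\psi$ at these two restrictions. Cauchy–Schwarz and Parseval thus give $\|\phi\psi\|_H\le2^k$.

Finally, let $R$ be the sum of the functions $R_F$ from Case 2. Then $0\le R(\mathbf x)\le2^{km}C(\mathbf x,\mathbf x)\le\min(f_+,f_-)(\mathbf x)$, and
$$\|R\|_H\le J^2\,2^{2k^3}r^k2^k\le2^{3k^3}$$
for large $k$. By Case 1, $\Pr_C[\mathbf X=\mathbf Y]\le\mathbb E_UR+o(1)$. ∎

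### A.8 Proof of the Interpolation Bound (Lemma 5)

**Averaging.** For $w\in[0,r/2]$, define a distribution $\mu_w$ on blocks. The values $H_ix$ are independent, each equal to zero with probability $w/r$ and otherwise uniform among nonzero values. Given $Hx$, the block $x$ is uniform. Then $\mu_1=U$ and $\mathbb E_{\mu_w}N=w$.

Every nontrivial character of $H_ix$ has mean $(w-1)/(r-1)$ under $\mu_w$. Write $|c_j|$ for the number of nonzero components of $c_j\in(\mathbb F_2^b)^r$. Expanding the density of $\mu_w$ in characters gives
$$G(\mathbf w):=\mathbb E_{\mu_{w_1}\otimes\dots\otimes\mu_{w_k}}R=\sum_{\mathbf c}\mathbb E_U[R\chi_{\mathbf c}]\prod_j\Big(\frac{w_j-1}{r-1}\Big)^{|c_j|}.$$
Let $D=k^4$, and let $G_0$ be the sum of the terms with $|c_j|\le D$ for every $j$. Then $G_0$ has degree at most $D$ in each variable, and $G_0(1,\dots,1)=\mathbb E_UR$. Since $|w-1|/(r-1)\le1/2$,
$$|G-G_0|\le2^{3k^3-k^4}\quad\text{on }[0,r/2]^k.\tag{7}$$

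**Values on a grid.** Let $\Gamma=\{0,k^2\}\cup\{k^4i^2:1\le i\le D\}$, a subset of $[0,r/2]$. Every $w\in\Gamma$ satisfies $|1-w|/(1+w)\ge1-2/k^2$. Average the inequalities $R\le f_+$ and $R\le f_-$ using (1). For $\mathbf w\in\Gamma^k$ this gives
$$0\le G(\mathbf w)\le2^{-k}\Big(\prod_j(1+w_j)-\prod_j|1-w_j|\Big)\le\frac2k\prod_j\frac{1+w_j}2.\tag{8}$$

**Interpolation.** The Lagrange weights for evaluating at 1 from $\Gamma$ are
$$\ell_w=\prod_{w'\in\Gamma\setminus\{w\}}\frac{1-w'}{w-w'}.$$
We have $0<\ell_0\le1$ and
$$|\ell_{k^2}|\le k^{-2}\prod_{i\ge1}\big(1-k^{-2}i^{-2}\big)^{-1}=k^{-2}\big(1+O(k^{-2})\big).$$
For $w=k^4i^2$,
$$|\ell_w|\le\frac1w\cdot\frac{2k^2}{w}\prod_{\substack{1\le l\le D\\ l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac{2k^2}{w^2}\cdot\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le\frac{4k^2}{w^2},$$
so $(1+w)|\ell_w|\le8/(k^2i^2)$. Altogether,
$$\sum_{w\in\Gamma}(1+w)|\ell_w|\le2+O(k^{-2}).\tag{9}$$

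Since $|\Gamma|>D$, interpolation of $G_0$ is exact in each variable. Combining (7), (8) and (9),
$$\mathbb E_UR=\sum_{\mathbf w\in\Gamma^k}G_0(\mathbf w)\prod_j\ell_{w_j}\le\frac2k\big(1+O(k^{-2})\big)^k+3^k\,2^{3k^3-k^4}=O(1/k).\qquad∎$$

### A.9 Proof of the Gap for Exact Couplings (Theorem 2)

Let $k$ be the power of two in $(n^{\varepsilon/14}/2,\ n^{\varepsilon/14}]$. Then $km=O(k^{13}\log k)=o(n^\varepsilon)$, so $d=\lfloor n/(km)\rfloor=\omega(n^{1-\varepsilon})$. Obtain $P,Q$ from $P_0,Q_0$ by repeating each bit $d$ times in a row and padding with zeros. By (2), $\mathsf W_1(P,Q)\le ne^{-k}\le2^{-n^\delta}$ for large $n$.

The marked strings of either parity are recognized by a layered automaton of width $O(r^2)$. It stores the parity, the marked index $i$, the partial value of $H_ix$, and the last bit read. Convert it to a PC as in Appendix A.6 and sum out the marks. This gives hidden Markov models for $P$ and $Q$ in a common variable order, and hence compatible PCs of size $O(nr^2)=O(n^{1+2\varepsilon})$.

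Let $C$ be as in the theorem, so that $|C|\le2^{n^\delta}\le2^k$. Keeping only the first copy of each bit gives an exact coupling of $P_0,Q_0$, computed by a circuit of the same kind and no greater size. Lemmas 4 and 5 give $\Pr_C[\mathbf X=\mathbf Y]=o(1)$. Distinct repeated strings differ in at least $d$ positions, so $\mathrm{cost}(C)\ge(1-o(1))\,d\ge n^{1-\varepsilon}$. ∎
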